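# Two-Sided Error Bounds at Each Index for Neural Networks of the Rational r-th Powers of the Multivariate Bernstein Operators

Claude

*Autonomous unpublished manuscript*

**Keywords**

Neural network operators, Sigmoidal functions, Lipschitz space, Strong converse inequality, Saturation.

**ABSTRACT**

The neural network operators generated by the $r$-th power of a sigmoidal density are known to approximate $\mathrm{Lip}(v)$ with order $n^{-v}$ when the activation decays fast enough. This study finds the exact condition for that order, and then estimates the error of every continuous function from both sides at each single index $n$. In one variable, the error is equivalent to a second-order modulus of smoothness adapted to the kernel. In several variables, the same holds up to a logarithmic factor that cannot be improved. The only decay hypothesis is a finite second moment, which is necessary and is automatic for $r\ge3$. The saturation order follows. For the logistic activation it is $n^{-1}$, yet a generic continuous function is approximated along a subsequence with order arbitrarily close to $n^{-2}$, an order that no nonconstant function attains.

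## 1. Introduction

A feed-forward neural network (NN) with one hidden layer and activation $\sigma$ is a finite sum $\sum_i c_i\sigma(\boldsymbol\alpha_i\cdot\mathbf x+\beta_i)$. In 2013, Costarelli and Spigler [1,2] studied explicit NN operators built from

$$\Phi(x)=\tfrac12[\sigma(x+1)-\sigma(x-1)],\qquad \Psi(\mathbf x)=\Phi(x_1)\cdots\Phi(x_s).$$

In 2022, Mohammad and Mohammad [3] raised the density to a power $r\in\mathbb N$. For $f$ on $\mathcal R=[a_1,b_1]\times\dots\times[a_s,b_s]$, their operator is

$$Q_{n,r}(f;\mathbf x)=\frac{\sum_{\mathbf k\in\mathbb Z^s\cap n\mathcal R}\Psi^r(n\mathbf x-\mathbf k)f(\mathbf k/n)}{\sum_{\mathbf k\in\mathbb Z^s\cap n\mathcal R}\Psi^r(n\mathbf x-\mathbf k)}.\tag{1}$$

The case $r=1$ is the operator of [1,2]. Write $E_n(f)=\|Q_{n,r}f-f\|_\infty$, and suppose that $\sigma(x)=O(|x|^{-1-\alpha})$ as $x\to-\infty$. For $f\in\mathrm{Lip}(v)$, Theorems 3.2 and 3.3 of [3] give $E_n(f)=O(n^{-v})$ if $v<\alpha$, and $E_n(f)=O(n^{-\alpha+\varepsilon})$ otherwise.

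More is known for $r=1$. Coroianu, Costarelli and Kadak [4] bounded the error by the modulus of continuity, in terms of the decay of $\sigma$. Coroianu and Costarelli [5] characterized Lipschitz classes by the order of approximation and formulated a conjecture on the saturation order. Saturation theorems are known for the related Shepard [6] and max-product [7] operators. These converse results use the errors for all large $n$.

A lower bound for the error at one index is called a strong converse inequality of type A by Ditzian and Ivanov [8]. For Bernstein polynomials it is due to Knoop and Zhou [9] and Totik [10]. Kolomoitsev and Lomako [11] obtained two-sided $L_p$ estimates for certain sampling operators, using a modulus that takes the nodes into account.

The present study proves such an inequality for (1). With the local modulus $\Omega_n$ of Definition 3.2, the main result (Theorem 3.2) gives

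$$c\,\Omega_n(f)\le E_n(f)\le C\,\Omega_n(f)\quad(s=1),\qquad \frac{c\,\Omega_n(f)}{\log n}\le E_n(f)\le C\,\Omega_n(f)\quad(s\ge2),$$

provided $\sum_l l^2\Phi^r(l)<\infty$. To my knowledge this is new even for $r=s=1$ and the logistic function. The hypothesis covers every case of [3] except $r=1$, $\alpha\le1$. Theorem 3.3 shows that the hypothesis and the logarithm are both sharp.

In addition, Theorem 3.1 gives the order $n^{-v}$ in all cases of [3], with no loss when $\alpha\le v$. Theorems 3.4 and 3.5 determine the best possible orders along the full sequence and along subsequences.

## 2. Construction of the Networks and Preliminary Results

**Definition 2.1**

An activation is a continuous nondecreasing function $\sigma$, with limits $0$ at $-\infty$ and $1$ at $+\infty$, such that

i) $\sigma$ is concave on $[0,\infty)$;

ii) $\sigma-1/2$ is odd.

The following condition of [1–3] is assumed only where it is named:

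iii) $\sigma(x)=O(|x|^{-1-\alpha})$ as $x\to-\infty$, for some $\alpha>0$.

As in [1], $\Phi$ is continuous and even, $0\le\Phi\le1/2$, and $\Phi(1)>0$. It is nonincreasing on $[0,\infty)$, since $\sigma'(x+1)\le\sigma'(|x-1|)$ for almost every $x>0$. Telescoping gives $\sum_k\Phi(x-k)=1$, and hence $\int\Phi=1$.

Throughout, $r\ge1$ is real, $\varphi=\Phi^r$, and $n\ge2$ satisfies $n(b_i-a_i)\ge4$ for all $i$. The symbol $\|\cdot\|$ denotes a supremum norm. Unless stated otherwise, the positive constants $c,C$ depend only on $\sigma$, $r$ and $\mathcal R$.

**Definition 2.2**

For $f\in C(\mathcal R)$, let $\omega(f,\delta)=\sup\{|f(\mathbf x)-f(\mathbf y)|:\|\mathbf x-\mathbf y\|_2\le\delta\}$. For $0<v\le1$, the class $\mathrm{Lip}(v)$ consists of the $f$ for which $\omega(f,\delta)\le L\delta^v$ with some constant $L$. On a box this agrees with the local definition in [2,3].

Two known theorems will be used.

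**Wiener's lemma [12].** If $q\in\ell^1(\mathbb Z)$ and $\sum_tq(t)e^{it\theta}$ has no real zero, then $q$ has a convolution inverse in $\ell^1(\mathbb Z)$.

**Ritt's condition [13,14].** If $P$ is a contraction on a complex Banach space and $\sup_{|z|>1}|z-1|\,\|(z-P)^{-1}\|<\infty$, then $\sup_{m\ge0}(m+1)\|(I-P)P^m\|<\infty$.

Most of the work is done in one variable, after rescaling by $n$. Let $B-A\ge4$ and $\Lambda=\mathbb Z\cap[A,B]$. After an integer translation, $\Lambda=\{0,\dots,N\}$. For a function $g$ on $\Lambda$ and $y\in[A,B]$, put

$$S(y)=\sum_{k\in\Lambda}\varphi(y-k),\qquad Wg(y)=\frac1{S(y)}\sum_{k\in\Lambda}\varphi(y-k)g(k),\qquad Pg=(Wg)|_\Lambda .$$

Then $\varphi(1)\le S\le1$, and $P$ is a reversible Markov matrix. Acu and Raşa [15] studied the limits of the iterates of such matrices on a fixed grid. Here estimates uniform in $N$ are needed.

Let $G$ be the piecewise linear interpolant of $g$, continued by constants outside $[0,N]$. For $j\in\mathbb Z$, put

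$$\nabla g(j)=G(j)-G(j-1),\qquad \Delta g(j)=G(j+1)-2G(j)+G(j-1).$$

The right derivative $G'$ jumps by $\Delta g(j)$ at $j$. Therefore

$$|G(t')-G(t)-G'(t)(t'-t)|\le(1+|t'-t|)^2\|\Delta g\|,\qquad G'(k)=0\ \text{ for }k\in\mathbb Z\setminus\Lambda.\tag{2}$$

## 3. Main Results

**Definition 3.1**

For $v>0$, let $\mu_v=\sum_{l\ge1}l^v\varphi(l)$. When $\mu_1<\infty$, the barycenter map is

$$T(y)=\frac{\sum_{k\in\mathbb Z}k\,\varphi(y-k)}{\sum_{k\in\mathbb Z}\varphi(y-k)}.$$

By monotonicity of $\varphi$, if $\mu_v<\infty$ then $\sum_k\varphi(y-k)(1+|y-k|)^v$ converges locally uniformly and is bounded on $\mathbb R$.

**Definition 3.2**

For $F\in C[A,B]$, put

$$[F;y_0,y_1,y_2]=(T(y_2)-T(y_1))F(y_0)-(T(y_2)-T(y_0))F(y_1)+(T(y_1)-T(y_0))F(y_2).$$

Let $\Omega(F)$ be the largest of the following three numbers:

- the supremum of $|[F;y_0,y_1,y_2]|$ over points of $[A,B]$ with $y_0\le y_1\le y_2\le y_0+2$;
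- the oscillation of $F$ on $[A,A+2]$;
- the oscillation of $F$ on $[B-2,B]$.

For $f\in C(\mathcal R)$, let $\Omega_n(f)$ be the supremum of $\Omega(F)$ over all sections

$$F(y)=f(x_1,\dots,x_{i-1},y/n,x_{i+1},\dots,x_s),\qquad y\in[na_i,nb_i],\quad 1\le i\le s.$$

The bracket annihilates $1$ and $T$, so it is a second difference in the variable $T(y)$. Measuring smoothness after a change of variable is familiar for Bernstein-type operators [16]. Here the change of variable oscillates on the scale of the grid, and it is not assumed to be invertible.

**Lemma 3.1**

i) $2|x|\Phi(x)\le1$, and $\mu_v<\infty$ whenever $r\ge1+v$.

ii) Under condition (iii), $\mu_v<\infty$ whenever $r(2+\alpha)>1+v$.

iii) If $1\le r<1+v$, some $C^\infty$ activation has $\varphi(l)\asymp l^{-1-v}$, and so $\mu_v=\infty$.

iv) If $\mu_1<\infty$, then $T$ is continuous, $T(y+1)=T(y)+1$, and for integers $k$ we have $T(k)=k$ and $T([k,k+1])\subset[k,k+1]$.

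v) For each activation, $T$ differs from the identity for all sufficiently large $r$.

**Proof.**

i) We have $2|x|\Phi(x)\le\int\Phi=1$. Hence $l^v\Phi^r(l)\le\Phi(l)$ for $r\ge1+v$.

ii) Let $x\ge2$. By concavity, the mean slope $\Phi(x)$ of $\sigma$ on $[x-1,x+1]$ is at most its mean slope on $[x/2,x+1]$. Thus $\Phi(x)\le2\sigma(-x/2)/x=O(x^{-2-\alpha})$.

iii) Take $\sigma'$ proportional to $(1+x^2)^{-(1+v)/(2r)}$.

iv) Continuity, oddness and the translation rule follow from the definition, and they give $T(k)=k$. For $0\le u\le1$, the numerator of $T(u)$ is $\sum_{k\ge1}k[\varphi(k-u)-\varphi(k+u)]\ge0$. Also $T(u)=1-T(1-u)\le1$.

v) The integers maximizing $\Phi(1/4-k)$ form a finite set of consecutive integers. By (i) and dominated convergence, $T(1/4)$ tends to their mean as $r\to\infty$. That mean lies in $\frac12\mathbb Z$. □

The constants in the next three lemmas depend only on $\sigma$ and $r$, and not on $[A,B]$.

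**Lemma 3.2**

Let $\mu_1<\infty$, $F\in C[A,B]$ and $g=F|_\Lambda$. Then

$$c\,\Omega(F)\le\|F-G\circ T\|+\|\Delta g\|\le C\,\Omega(F).\tag{3}$$

If $\mu_2<\infty$, then

$$\|Wg-G\circ T\|\le C\|\Delta g\|,\qquad\text{and in particular}\qquad\|(I-P)g\|\le C\|\Delta g\|.\tag{4}$$

**Proof.**

For $y\in[k,k+1]\subset[0,N]$ we have $[F;k,y,k+1]=G(T(y))-F(y)$. For $0<k<N$ we have $[F;k-1,k,k+1]=\Delta g(k)$. The oscillation on $[A,A+2]$ bounds $|\Delta g(0)|=|g(1)-g(0)|$. It also bounds $|F-G\circ T|=|F-g(0)|$ on $[A,0]$. The right end is similar. This proves the second inequality in (3).

For the first, note that $|T(y)-y|\le1$, so the coefficients of an admissible bracket have modulus at most $4$. By (2), the three values $F(y_j)$ agree with an affine function of $T(y_j)$ up to $\|F-G\circ T\|+25\|\Delta g\|$. The bracket annihilates that affine function. The two oscillations are bounded by using (2) with $t=-1$ and $t=N+1$.

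For (4), put $t=T(y)$. Since $\sum_{k\in\mathbb Z}\varphi(y-k)(k-t)=0$,

$$S(y)[Wg(y)-G(t)]=\sum_{k\in\mathbb Z}\varphi(y-k)[G(k)-G(t)-G'(t)(k-t)]+\sum_{k\notin\Lambda}\varphi(y-k)[G(t)-G(k)].$$

By (2), every square bracket on the right has modulus at most $(2+|y-k|)^2\|\Delta g\|$. Summation gives (4). □

The next lemma reverses the last inequality and is the main step.

**Lemma 3.3**

If $\mu_2<\infty$, then $\|\Delta g\|\le C\|(I-P)g\|$ for every real function $g$ on $\Lambda$.

**Proof.**

Put $e=\|(I-P)g\|$ and

$$\mathcal Ag(j)=\sum_{k\in\Lambda}\varphi(j-k)(g(k)-g(j)),\qquad q(t)=\sum_{l>|t|}(l-|t|)\varphi(l),\qquad\tau(t)=\sum_{l>t}\varphi(l).$$

Then $|\mathcal Ag|\le e$ on $\Lambda$, and $\sum_{t\in\mathbb Z}q(t)=\mu_2$.

*Step 1: the ends.* We use a cut-off energy estimate of Caccioppoli type. Let $d=\nabla g$, which is supported in $\{1,\dots,N\}$. For $1\le m,m'\le N$, let $K(m,m')$ be the sum of $\varphi(k-j)$ over all $j,k\in\Lambda$ with $j<\min(m,m')$ and $k\ge\max(m,m')$. By antisymmetry,

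$$\sum_{j=0}^{m-1}\mathcal Ag(j)=\sum_{j<m\le k}\varphi(k-j)(g(k)-g(j))=(Kd)(m).$$

Hence $|(Kd)(m)|\le me$. For every real vector $h$,

$$h\cdot Kh=\sum_{j<k}\varphi(k-j)\Big(\sum_{j<m\le k}h(m)\Big)^2\ge\varphi(1)\sum_mh(m)^2 .$$

Counting the pairs $(j,k)$, first by their difference and then by $j$, gives

$$K(m,m')\le q(m'-m),\qquad K(m,m')\le m\,\tau(m'-m)\qquad(m\le m').\tag{5}$$

Let $M_0$ be a positive integer to be chosen, and define the finite number

$$a=\sup_{M\ge M_0}\Big(M^{-3}\sum_{m\le M}d(m)^2\Big)^{1/2},$$

where $M$ runs over integers. By Cauchy–Schwarz, $\sum_{m\le M}|d(m)|\le aM^2$ for $M\ge M_0$. Fix such an $M$, and put $\eta(m)=\min\{1,(2-m/M)_+\}$. Then

$$\varphi(1)\sum_{m\le M}d(m)^2\le(\eta d)\cdot K(\eta d)=(\eta^2d)\cdot Kd-\frac12\sum_{m,m'}K(m,m')(\eta(m)-\eta(m'))^2d(m)d(m').$$

The first term on the right is at most $2Me\cdot a(2M)^2=8M^3ea$. In the second term, by (5) and Cauchy–Schwarz, the pairs with $m,m'\le4M$ contribute at most

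$$32M^3a^2\sum_tq(t)\min\{1,t^2/M^2\}.$$

Every other nonzero pair has one index below $2M$ and the other above $4M$. Split the larger index into the ranges $(2^{i+1}M,2^{i+2}M]$, $i\ge1$. By the second bound in (5), these pairs contribute at most

$$2M\cdot a(2M)^2\sum_{i\ge1}\tau(2^iM)\,a(2^{i+2}M)^2\le CM^3a^2\sum_{l>M}l^2\varphi(l).$$

Consequently

$$\varphi(1)M^{-3}\sum_{m\le M}d(m)^2\le8ea+\varepsilon(M)a^2,$$

where $\varepsilon(M)$ depends only on $\varphi$ and $M$, and tends to $0$. Choose $M_0$ so that $\varepsilon(M)\le\varphi(1)/2$ for $M\ge M_0$. Taking the supremum over $M$ gives $a\le16e/\varphi(1)$.

The same argument applies at the right end. Thus, for every positive integer $L$,

$$|\Delta g(j)|\le C_Le\qquad\text{if }j<2L\text{ or }j>N-2L.\tag{6}$$

*Step 2: the interior.* Put $D=\|\Delta g\|$. Since $G(j+l)-2G(j)+G(j-l)=\sum_{|t|<l}(l-|t|)\Delta g(j+t)$, we have

$$(q*\Delta g)(j)=\sum_{k\in\mathbb Z}\varphi(j-k)(G(k)-G(j)).$$

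This is bounded by $\mu_2D$ everywhere. For $L\le j\le N-L$, comparison with $\mathcal Ag(j)$ and (2) give

$$|(q*\Delta g)(j)|\le e+\delta_LD,\qquad\delta_L=\sum_{|l|>L}(1+|l|)^2\varphi(l).$$

The Fourier series of $q$ equals $\sum_{l\ge1}\varphi(l)\big|\sum_{t=0}^{l-1}\exp(it\theta)\big|^2\ge\varphi(1)$. By Wiener's lemma, $q$ has an inverse $w\in\ell^1(\mathbb Z)$. So for $2L\le j\le N-2L$,

$$|\Delta g(j)|\le\|w\|_{\ell^1}(e+\delta_LD)+\mu_2D\sum_{|t|>L}|w(t)|\le\|w\|_{\ell^1}e+D/2,$$

once $L$ is large enough in terms of $\varphi$. Together with (6), this gives $D\le Ce$. □

The passage to several variables requires bounds for the iterates of $P$.

**Lemma 3.4**

If $\mu_2<\infty$, then for all $m\ge0$,

$$\|(I-P)P^mg\|\le\frac{C\|g\|}{m+1},\qquad\|\nabla P^mg\|\le\frac{C\|g\|}{\sqrt{m+1}},\qquad\|(I-P)P^mg\|\le\frac{C\|\nabla g\|}{\sqrt{m+1}}.\tag{7}$$

**Proof.**

We first verify Ritt's condition uniformly in $N$. Let $g$ be complex with $\|g\|=|g(j_0)|=1$. Let $|z|>1$, $\lambda=|z-1|$ and $u=(z-P)g$. We claim that $\lambda\le C\|u\|$. For $|z|\ge2$ this follows from $\|u\|\ge|z|-1$, so assume $\lambda\le3$.

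The matrix $P$ is self-adjoint for $\langle h,h'\rangle=\sum_jS(j)h_j\overline{h'_j}$, and

$$\mathcal E(h):=\langle(I-P)h,h\rangle=\frac12\sum_{j,k\in\Lambda}\varphi(j-k)|h_j-h_k|^2.$$

The diagonal entries of $P$ are at least $\varphi(0)$. Hence, for $h\neq0$, the quotient $t=\langle Ph,h\rangle/\langle h,h\rangle$ lies in $[2\varphi(0)-1,1]$. It follows that $|z-t|\ge1-|t|\ge\varphi(0)(1-t)$. Since also $\lambda\le|z-t|+1-t$,

$$\lambda\langle h,h\rangle+\mathcal E(h)\le C|\langle(z-P)h,h\rangle|.\tag{8}$$

Take $h=\eta g$, where $0\le\eta\le1$ and $\eta(j_0)=1$. Expansion gives

$$\langle(z-P)h,h\rangle=\langle u,\eta^2g\rangle+X,\qquad X=\sum_{j,k}\varphi(j-k)(\eta_j-\eta_k)\eta_jg_k\overline{g_j}.$$

Symmetrizing in $j,k$ shows that $|\operatorname{Re}X|\le\mathcal E(\eta)$. Since $g_k\overline{h_k}$ is real, $\operatorname{Im}(\eta_jg_k\overline{g_j})=\operatorname{Im}\big(g_k\overline{(h_j-h_k)}\big)$. Hence $|\operatorname{Im}X|\le2\sqrt{\mathcal E(\eta)\mathcal E(h)}$. Inserting these bounds in (8) and absorbing $\mathcal E(h)$, we obtain

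$$\lambda\sum|h|^2+\sum|\nabla h|^2\le C\Big(\|u\|\sum\eta^2+\mathcal E(\eta)\Big).$$

Let $\ell=\min\{N+1,\lceil\lambda^{-1/2}\rceil\}$, so that $\lambda\ell^2\le8$. Averaging over $\ell$ consecutive nodes that include $j_0$ gives

$$1=|h(j_0)|^2\le2\ell^{-1}\sum|h|^2+2\ell\sum|\nabla h|^2.$$

Therefore

$$\lambda\ell\le C\Big(\|u\|\sum\eta^2+\mathcal E(\eta)\Big).$$

If $\ell=N+1$, the choice $\eta=1$ proves the claim. Otherwise $\lambda\ell^2\ge1$, and we take $\eta_j=(1-|j-j_0|/(\kappa\ell))_+$ with a positive integer $\kappa$. Then $\sum\eta^2\le2\kappa\ell$ and $\sum_{j\in\mathbb Z}(\eta_{j+l}-\eta_j)^2\le2l^2/(\kappa\ell)$. So $\mathcal E(\eta)\le2\mu_2/(\kappa\ell)\le2\mu_2\lambda\ell/\kappa$. A sufficiently large fixed $\kappa$ proves the claim.

Apply the theorem on Ritt's condition to the $\ell^\infty$ direct sum of the matrices $P$ over all $N$. This gives the first bound in (7), with a constant independent of $N$.

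Now let $M=\lceil\sqrt{m+1}\rceil$. By (2), every $h$ on $\Lambda$ satisfies $M\|\nabla h\|\le2\|h\|+(1+M)^2\|\Delta h\|$. Taking $h=P^mg$ and using Lemma 3.3 and the first bound gives the second bound.

For the third, extend $g$ to $\mathbb Z$ by reflections about $-1/2$ and $N+1/2$. Let $h(j)$ be the mean of this extension over $j-M,\dots,j+M$. Then $h$ has the same symmetries, so its restriction to $\Lambda$ satisfies $\|g-h\|\le M\|\nabla g\|$ and $\|\Delta h\|\le\|\nabla g\|/M$. Apply the first bound to $g-h$ and (4) to $h$. □

The first theorem gives the exact range of validity of the Lipschitz estimate in [3].

**Theorem 3.1**

Let $0<v\le1$. Then $E_n(f)=O(n^{-v})$ for every $f\in\mathrm{Lip}(v)$ if and only if $\mu_v<\infty$. In particular:

i) this order holds under condition (iii), for every $\alpha>0$ and $r\ge1$;

ii) it holds for all activations if and only if $r\ge1+v$. In that case $\omega(f,\delta)\le L\delta^v$ implies the bound, independent of $r$,

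$$E_n(f)\le sL\,\Phi(1)^{-1-v}(2n)^{-v}.$$

**Proof.**

The product form of the weights gives

$$|Q_{n,r}(f;\mathbf x)-f(\mathbf x)|\le Ln^{-v}\sum_{i=1}^s\frac{\sum_{k_i}|nx_i-k_i|^v\Phi^r(nx_i-k_i)}{\sum_{k_i}\Phi^r(nx_i-k_i)}.$$

Each quotient is bounded if $\mu_v<\infty$. Since $\Phi(t)$ is a nonincreasing function of $|t|$, Chebyshev's sum inequality shows that each quotient is nonincreasing in $r$. At $r=1+v$ it is at most $2^{-v}\Phi(1)^{-1-v}$, by Lemma 3.1(i).

Conversely, evaluate the error of $f(\mathbf x)=(x_1-a_1)^v$ at $x_1=a_1$. This gives $n^vE_n(f)\ge\sum_{l=0}^Nl^v\varphi(l+1)$, where $N\to\infty$ with $n$. So the order $n^{-v}$ forces $\mu_v<\infty$. The remaining statements follow from Lemma 3.1. □

The following theorem is the main result.

**Theorem 3.2**

Let $\mu_2<\infty$. This holds for every activation if $r\ge3$, and under condition (iii) if $r(2+\alpha)>3$. Then for every nonconstant $f\in C(\mathcal R)$ and every $n$:

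i) if $s=1$,

$$c\,\Omega_n(f)\le E_n(f)\le C\,\Omega_n(f);$$

ii) for every $s$,

$$\frac{c\,\Omega_n(f)}{\log\big(2+\omega(f,1/n)/\Omega_n(f)\big)}\le E_n(f)\le C\,\Omega_n(f).$$

Moreover $c\,n^{-1}\omega(f,1/n)\le\Omega_n(f)\le C\omega(f,1/n)$. In particular, $E_n(f)\ge c\,\Omega_n(f)/\log n$.

**Proof.**

i) By (3) and (4), $\|Wg-F\|\le\|F-G\circ T\|+C\|\Delta g\|\le C\Omega(F)$. Conversely, Lemma 3.3 gives $\|\Delta g\|\le C\|Wg-F\|$. Then (4) gives $\|F-G\circ T\|\le C\|Wg-F\|$, and (3) completes the proof.

ii) Write $Q=Q_{n,r}=Q^{(1)}\cdots Q^{(s)}$, where the commuting contractions $Q^{(i)}$ act on one variable each. Applying (i) to every section gives

$$c\,\Omega_n(f)\le\max_i\|Q^{(i)}f-f\|\le C\,\Omega_n(f).\tag{9}$$

Since $E_n(f)\le\sum_i\|Q^{(i)}f-f\|$, the upper bound follows.

Let $g(\mathbf k)=f(\mathbf k/n)$. Let $P_i,\nabla_i,\Delta_i$ act on the $i$-th index, and put $\mathbf P=P_1\cdots P_s$. Then $\|(I-\mathbf P)g\|\le E_n(f)$. We have

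$$(I-Q^{(i)})f=(I-Q^{(i)})(f-Qf)+Q(I-Q^{(i)})f,$$

and $Q$ uses only values at the nodes. Hence

$$\|Q^{(i)}f-f\|\le2E_n(f)+\|(I-P_i)g\|.\tag{10}$$

For $m\ge1$, write

$$g=\sum_{j=0}^{m-1}\mathbf P^j(I-\mathbf P)g+\mathbf P^mg.\tag{11}$$

Apply $I-P_i$ and use (7) in the $i$-th variable. The other factors of $\mathbf P$ are contractions that commute with operations in that variable. Thus

$$\|(I-P_i)g\|\le C\log(2m)\,E_n(f)+Cm^{-1/2}\omega(f,1/n).$$

Taking $m=\lceil\lambda^2\rceil$ and using (9) and (10), we obtain

$$\Omega_n(f)\le C_1\big[\log(2\lambda)\,E_n(f)+\lambda^{-1}\omega(f,1/n)\big]\qquad\text{for all }\lambda\ge1.\tag{12}$$

Next put $\Gamma=\max_i\|\nabla_ig\|$. If $\mathbf k$ is a node with $\max_i|nx_i-k_i|\le2$, then $|Qf(\mathbf x)-g(\mathbf k)|\le C\Gamma$, because $\mu_1<\infty$. Two points at distance at most $1/n$ share such a node. So

$$\omega(f,1/n)\le2E_n(f)+C\Gamma.\tag{13}$$

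After subtracting a constant from $f$, we may assume that $\|g\|\le Cn\Gamma$. Applying $\nabla_i$ to (11) and using (7) gives

$$\Gamma\le C\sqrt m\,E_n(f)+Cn\Gamma/\sqrt m .$$

Take $m$ to be a large fixed multiple of $n^2$ and absorb the last term. With (13), this yields

$$\omega(f,1/n)\le CnE_n(f).\tag{14}$$

Hence $\Omega_n(f)\ge cn^{-1}\omega(f,1/n)>0$. The lower bound in (ii) now follows from (12) with $\lambda=\max\{1,2C_1\omega(f,1/n)/\Omega_n(f)\}$. Finally, $\Omega_n(f)\le C\omega(f,1/n)$, because the coefficients of the bracket are bounded and sum to zero. □

The next theorem shows that neither the hypothesis nor the logarithm can be improved.

**Theorem 3.3**

i) If $\mu_1<\infty$ and $\mu_2=\infty$, there are $f_n\in C(\mathcal R)$ with $E_n(f_n)/\Omega_n(f_n)\to\infty$.

ii) If $\mu_2<\infty$ and $s\ge2$, there are $f_n\in C(\mathcal R)$ with $E_n(f_n)\le C$ and $\Omega_n(f_n)\ge c\log n$ for all large $n$.

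**Proof.**

i) Let $p,\dots,p+N$ be the nodes in the first variable. Take $g(p+k)=1-\cos(\pi k/N)$ and $f_n(\mathbf x)=G(T(nx_1))$. By (3), $0<\Omega_n(f_n)\le C/N^2$. Since $g(p+k)\ge2k^2/N^2$, the error at $x_1=p/n$ is at least $2N^{-2}\sum_{k=1}^Nk^2\varphi(k)$. This proves (i).

ii) It suffices to treat $s=2$, since the function may be taken independent of the other variables. We adapt the classical example $(y_1^2-y_2^2)\log|\mathbf y|$, which has a bounded Laplacian and unbounded second derivatives.

Move a node nearest to the center of $n\mathcal R$ to the origin. Choose $J=\log_2n+O(1)$ so that all lattice points with $|\mathbf y|\le2^{J+2}$ are nodes. Fix a smooth $\chi$ equal to $1$ for $|\mathbf y|\le1$ and to $0$ for $|\mathbf y|\ge2$. Put

$$H_j(\mathbf y)=(y_1^2-y_2^2)\chi(2^{-j}\mathbf y),\qquad U=\sum_{j=1}^JH_j .$$

Then $\|H_j\|\le C4^j$, and the third derivatives of $H_j$ are $O(2^{-j})$. The Laplacians of the $H_j$ are uniformly bounded and vanish outside the disjoint annuli $2^j<|\mathbf y|<2^{j+1}$.

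For $\mathbf l\in\mathbb Z^2\setminus\{0\}$, let $D_{\mathbf l}H(\mathbf y)$ be the mean of $H(\mathbf y+\rho\mathbf l)-H(\mathbf y)$ over the four rotations $\rho$ by multiples of $\pi/2$. If $2^j\le|\mathbf l|$, we use $|D_{\mathbf l}H_j|\le C4^j$. Otherwise Taylor's formula gives

$$D_{\mathbf l}H_j=\tfrac14|\mathbf l|^2(\partial_1^2+\partial_2^2)H_j+O(2^{-j}|\mathbf l|^3).$$

Summing over $j$ gives $|D_{\mathbf l}U|\le C|\mathbf l|^2$. The weights $\varphi(l_1)\varphi(l_2)$ are invariant under these rotations, so

$$\Big|\sum_{\mathbf l\in\mathbb Z^2}\varphi(l_1)\varphi(l_2)\big(U(\mathbf y+\mathbf l)-U(\mathbf y)\big)\Big|\le C.$$

Let $\mathbf y$ be a node. If $\mathbf y+\mathbf l$ is not a node, then $U(\mathbf y+\mathbf l)=0$, and either $U(\mathbf y)=0$ or $|\mathbf l|\ge2^{J+1}$. Since $\|U\|\le C4^J$ and $\mu_2<\infty$, such terms have a bounded total. Thus $\|(I-\mathbf P)U\|\le C$ on the nodes.

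Let $f_n$ be the network (1) whose sample values are those of $U$. Its own values at the nodes are $\mathbf PU$. Hence $E_n(f_n)\le\|\mathbf PU-U\|\le C$. On the other hand, $\Delta_1U(0)=2J$, so

$$\Omega_n(f_n)\ge|\Delta_1\mathbf PU(0)|\ge2J-C.\qquad\square$$

The saturation order now depends only on whether $T$ is the identity. Below, a cosine polynomial means a linear combination of products $\prod_i\cos\big(j_i\pi(x_i-a_i)/(b_i-a_i)\big)$ with integers $j_i\ge0$. These functions are dense in $C(\mathcal R)$, and their normal derivatives vanish on the faces of $\mathcal R$.

**Theorem 3.4**

Let $\mu_2<\infty$ and $f\in C(\mathcal R)$.

i) If $T\ne\mathrm{id}$ and $0<v\le1$, then $E_n(f)=O(n^{-v})$ if and only if $f\in\mathrm{Lip}(v)$. Moreover, $E_n(f)=o(n^{-1})$ only for constant $f$.

ii) For any $T$, we have $E_n(f)\ge cn^{-2}(\max f-\min f)$. If $T=\mathrm{id}$, then $E_n(h)=O(n^{-2})$ for every cosine polynomial $h$.

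**Proof.**

i) Choose $u\in[0,1]$ at which the periodic function $|T(y)-y|$ attains its maximum $\theta>0$. Then $|T(2u)-2T(u)|\ge\theta$. For a section $F$ at index $n$ and adjacent nodes $k,k+1$, put $d=F(k+1)-F(k)$. The brackets at $(k,k+u,k+1)$ for the index $n$, and at $(2k,2k+2u,2k+2)$ for the index $2n$, give

$$|F(k+u)-F(k)-T(u)d|\le\Omega_n(f),\qquad|2F(k+u)-2F(k)-T(2u)d|\le\Omega_{2n}(f).\tag{15}$$

Hence $\theta\Gamma\le2\Omega_n(f)+\Omega_{2n}(f)$. Insert this in (13), and use (12) with a large fixed $\lambda$. After absorption,

$$\omega(f,1/n)\le C\big(E_n(f)+E_{2n}(f)\big).$$

Together with Theorem 3.1 this proves (i), since $\omega(f,1/n)=o(1/n)$ forces $f$ to be constant.

ii) The lower bound follows from (14) and $\max f-\min f\le Cn\,\omega(f,1/n)$. If $T=\mathrm{id}$, Taylor's formula gives $\Omega_n(h)=O(n^{-2})$, and Theorem 3.2 applies. □

Along subsequences the limiting order is different.

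**Theorem 3.5**

Let $\mu_2<\infty$ and $T\ne\mathrm{id}$.

i) For every nonconstant $f\in C(\mathcal R)$, we have $n^2E_n(f)\to\infty$.

ii) Let $\psi(n)\to\infty$ arbitrarily slowly, and let $\mathcal N\subset\mathbb N$ be infinite. Every $f$ in a dense $G_\delta$ subset of $C(\mathcal R)$ satisfies $E_n(f)<\psi(n)n^{-2}$ for infinitely many $n\in\mathcal N$.

**Proof.**

i) Suppose that $E_n(f)\le Ln^{-2}$ along a subsequence. By (14), $\omega(f,\delta)\le(1+n\delta)CL/n$ along it. Letting $n\to\infty$ shows that $f$ is Lipschitz. By Theorem 3.2, $n\Omega_n(f)\le CLn^{-1}\log n\to0$ along the same subsequence.

Choose $u\in(0,1)$ with $T(u)\ne u$, and let $\xi$ be the $1$-periodic extension of the indicator of $[0,u]\subset[0,1)$. Let $h$ be the restriction of $f$ to a segment parallel to an axis, parametrized by the coordinate $t\in[t_0,t_1]$. Sum the first inequality of (15) over the grid cells contained in this segment. Since $h'$ is bounded,

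$$\Big|\int_{t_0}^{t_1}h'(t)\big(\xi(nt)-T(u)\big)\,dt\Big|\le(t_1-t_0)\,n\Omega_n(f)+O(1/n)\to0.$$

The functions $\xi(nt)$ converge weak-* in $L^\infty$ to their mean $u$. Thus $(u-T(u))(h(t_1)-h(t_0))=0$. So $f$ is constant on every such segment, and hence on $\mathcal R$.

ii) Let $V_m$ be the set of $f$ such that $E_n(f)<\psi(n)n^{-2}$ for some $n\in\mathcal N$ with $n\ge m$. This set is open.

Let $h$ be a cosine polynomial, with samples $g$. Then $\|\Delta_ig\|\le C_hn^{-2}$. At the end nodes this holds because the normal derivative of $h$ vanishes on the faces. By (4), $\|(I-\mathbf P)g\|\le C_hn^{-2}$, and so

$$E_n(Q_{n,r}h)=\|Q_{n,r}(Q_{n,r}h-h)\|\le\|(I-\mathbf P)g\|\le C_hn^{-2}.$$

Thus $Q_{n,r}h\in V_m$ for all large $n\in\mathcal N$. Since $Q_{n,r}h\to h$, the set $V_m$ is dense. Baire's theorem, applied to $\bigcap_mV_m$, completes the proof. □

A nonconstant $f$ has $\omega(f,1/n)\ge c_f/n$. Part (ii) therefore shows that $\Omega_n(f)$ cannot be replaced by $\omega(f,1/n)$ in the lower bounds of Theorem 3.2, even with constants depending on $f$.

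## 4. Numerical Examples

In the following examples all moments are finite, and the condition $T\ne\mathrm{id}$ can be decided exactly.

**Example 4.1**

Let $\sigma(x)=(1+e^{-\beta x})^{-1}$ with $\beta>0$, and let $r\in\mathbb N$. The values $\beta=1,2$ give the logistic and hyperbolic tangent activations. Here

$$\Phi(x)=\frac{\sinh\beta}{2(\cosh\beta x+\cosh\beta)}.$$

If $T=\mathrm{id}$, the meromorphic function $Z(y)=\sum_k(y-k)\Phi^r(y-k)$ vanishes identically. At $y_0=i\pi/\beta$ only the terms $k=\pm1$ are singular, and $\Phi(y_0\pm1+\varepsilon)\sim\mp(2\beta\varepsilon)^{-1}$. Therefore

$$\lim_{\varepsilon\to0}(2\beta\varepsilon)^rZ(y_0+\varepsilon)=(-1)^r(y_0+1)+(y_0-1)\ne0.$$

So $T\ne\mathrm{id}$, and Theorems 3.4(i) and 3.5 apply for every $r\in\mathbb N$.

**Example 4.2**

Let $\sigma(x)=\min\{1,(x+\frac12)_+\}$. For $|u|\le1/2$,

$$T(u)=\frac{(\frac12+u)^r-(\frac12-u)^r}{1+(\frac12+u)^r+(\frac12-u)^r}.$$

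For $r=1$ this is the identity. In general $T(1/4)=(3^r-1)/(4^r+3^r+1)$, which differs from $1/4$ for every integer $r\ge2$.

Take the test function $f(x)=\cos\pi x$ on $[0,1]$. At $x=(\lfloor n/2\rfloor+\frac14)/n$, Taylor's formula gives the error $\pi|T(\frac14)-\frac14|/n+O(n^{-2})$. Together with Theorem 3.4, this yields Table 1.

Table 1: Displacement of the barycenter and exact order of the error

| | $r=1$ | $r=2$ | $r=3$ | $r=4$ |
|---|---|---|---|---|
| $T(1/4)-1/4$ | $0$ | $3/52$ | $3/92$ | $-9/676$ |
| Order of $E_n(\cos\pi x)$ | $n^{-2}$ | $n^{-1}$ | $n^{-1}$ | $n^{-1}$ |

For $r=1$, the identity $T=\mathrm{id}$ persists when $\sigma$ is convolved with a smooth, even, unimodal, compactly supported probability density; compare the kernels in [15]. So both saturation orders occur under the hypotheses of [3].

## Conclusions

When $\Phi^r$ has a finite second moment, the error of $Q_{n,r}$ at each index is determined by the local modulus $\Omega_n$. This holds up to constants in one variable, and up to a sharp logarithm in several variables. The saturation order is $n^{-2}$ if the barycenter map is the identity, and $n^{-1}$ otherwise. In the latter case, $n^{-2}$ is the exact and unattained limit along subsequences. Every sufficiently large fixed $r$ falls in the latter case, so the gain from larger $r$ observed numerically in [3] is not a gain in the saturation order.
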